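\documentclass[12pt]{article}
\usepackage{algorithm}
\usepackage{float}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Matrix Compression up to Orthogonal Similarity\\ using the Nystr\"{o}m Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nystr\"{o}m method replaces a matrix $M\in\R^{n\times n}$ by a weighted
principal sub-matrix $A_M\in\R^{s\times s}$. We prove that, for every $M$, a
suitable random sample reproduces the whole matrix up to orthogonal similarity.
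After outlying entries are clipped, a matrix $Z$ with orthonormal columns is
computed from the sampled rows and columns in $O(s^2n)$ operations, and
\[
\norm{M-ZA_MZ^T}_2\le C\sqrt{\ln s/s}\;\norm{M-M_k}_F .
\]
Here $M_k$ is the best rank-$k$ approximation of $M$ and
$0\le k\le c\sqrt{s/\ln s}$. For $k=0$, sampling by row and column norms
suffices. Thus the singular value decomposition (SVD) and the eigenvalue
decomposition (EVD) of the sample extend to $M$ with one common backward error,
without symmetry or a spectral gap. The rate is optimal for independent sampling.
The rate and the range of $k$ are optimal up to a factor $\sqrt{\ln s}$ among all
weighted principal sub-matrices. We also show that the classical extension formula
can leave residuals of order $(s\ln s)^{-1/4}$, and we answer a question of
Bhattacharjee, Musco and Rutkowski about the sample size that it needs.
\end{abstract}
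\par\noindent
Keywords: \{Compression, SVD, EVD, Nystr\"{o}m, backward error, random principal
sub-matrix\}

\section{Introduction}

Many computations with a large matrix need only its leading spectral information,
and the matrix is often too large to be decomposed or even read. The Nystr\"{o}m
method (\cite{Baker}) obtains this information from a quadrature rule. Given nodes
$y_1,\dots,y_s$ and positive weights $\omega_1,\dots,\omega_s$, it replaces the
problem $\lambda f(x)=\int M(x,y)f(y)\,dy$ by
\[
\lambda\tilde f(x)=\sum_{a=1}^s\omega_aM(x,y_a)\tilde f(y_a).
\]
On the nodes, this is the eigenvalue problem of the weighted sample
$A_M=[\sqrt{\omega_a\omega_b}\,M(y_a,y_b)]$. Off the nodes, it is a formula that
extends the eigenvectors of the sample.

The method is a standard tool for kernel matrices (\cite{WS,FBCM}). Nemtsov,
Averbuch and Schclar \cite{NAS} proposed to use it for the SVD and the EVD of
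general matrices, with the sample acting as a compressed copy of $M$. Their error
bound needs a wide gap after the $s^{th}$ singular value. Their sample selection
permutes rows and columns independently, which, as they note, changes the
eigenvalues. This leaves open in what sense a principal sample can represent a
general matrix, and how large it has to be.

Much is now known for symmetric matrices. The eigenvalues of a random sample
approximate those of $M$ (\cite{KG,BDDMR,SW}), and Menand, Waingarten and Woodruff
\cite{MWW} showed that $s=\Theta(\epsilon^{-2}\ln(1/\epsilon))$ is the right sample
size for the error $\epsilon\norm{M}_F$. Bhattacharjee, Musco and Rutkowski
\cite{BMR} showed that the classical extension gives approximate eigenvectors once
$s$ is about $\epsilon^{-4}$, up to logarithms of $n$ and $1/\epsilon$. They asked
whether about $\epsilon^{-2}$ samples suffice for it. For nonsymmetric matrices,
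convergence of the spectra of dense directed graphs is proved in \cite{GKLPS},
without a rate. The symmetric theory does not carry over. There is no min-max
principle, and the eigenvalues no longer determine the matrix up to orthogonal
similarity.

In this paper, we prove that the sample determines $M$ itself, up to orthogonal
similarity and a small error. We construct a matrix $Z\in\R^{n\times s}$ with
$Z^TZ=I$ such that, with high probability,
\begin{equation}\label{eq:main}
\norm{M-ZA_MZ^T}_2\le C\sqrt{\frac{\ln s}{s}}\,\norm{M-M_k}_F,
\qquad 0\le k\le c\sqrt{\frac{s}{\ln s}} .
\end{equation}
Entries that are very large relative to their sampling probabilities are clipped
first. Without clipping, the bound holds with the additional term
$C\frac{\ln s}{s}\norm{M-M_k}_*$, where $\norm{\cdot}_*$ is the nuclear norm. For
$k=0$, the sample is drawn by row and column norms. So the sample size that
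\cite{MWW} need for the eigenvalues of a symmetric matrix already gives a backward
stable EVD, Schur form and SVD of any square matrix. For $k>0$, the sample and its
weights are chosen from a low-rank approximation of $M$, as in \cite{NAS}. The
error then falls below the Monte Carlo rate when the singular values decay. If
$\sigma_j(M)\le j^{-a}$ with $a>1$, it is $s^{-(2a+1)/4}$ up to logarithms, and no
choice of nodes and weights does better in the worst case.

In addition, we answer the question of \cite{BMR} in the negative. The classical
formula needs $\Omega(\epsilon^{-3})$ samples to produce one good vector for each
large eigenvalue, and $\Omega(\epsilon^{-4}/\ln(1/\epsilon))$ samples for all of
its vectors to be good. A variant of our extension needs only
$O(\epsilon^{-2}\ln(1/\epsilon))$ rows and columns and can still be evaluated one
coordinate at a time.

Section \ref{sec:prelim} fixes the notation and states the results that we quote.
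Section \ref{sec:ext} constructs $Z$, and section \ref{sec:decomp} derives the
decompositions from it. Section \ref{sec:choice} defines the weights and proves
the error bound. Section \ref{sec:algo} gives the sample selection algorithm and
completes the proof of Eq.~\eqref{eq:main}. The lower bounds are in section
\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Nystr\"{o}m Matrix Form}

We write $\norm{\cdot}$ for the Euclidean and spectral norms. An \emph{isometry}
is a matrix with orthonormal columns. The letters $C$ and $c$ denote positive
absolute constants whose values may change. Throughout, $s$ is even,
$s_0\le s\le n$ for a large absolute constant $s_0$, and
\[
\theta=\sqrt{\ln s/s}.
\]

Let $p$ be a positive probability vector on $\{1,\dots,n\}$, and draw
$i_1,\dots,i_s$ independently from $p$. Given weights $w_a\ge0$, let
$S\in\R^{s\times n}$ be the matrix whose $a^{th}$ row is
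$\sqrt{w_a/(sp_{i_a})}\,e_{i_a}^T$. We write $S_0$ for this matrix when all the
weights equal $1$. The sample, the sampled columns and rows, and their
restriction to the sample are
\begin{equation}\label{eq:XY}
A_M=SMS^T,\qquad X=\begin{bmatrix}MS^T&M^TS^T\end{bmatrix},\qquad
Y=SX=\begin{bmatrix}A_M&A_M^T\end{bmatrix}.
\end{equation}
The \emph{classical extension} of an eigenvector $u$ of $A_M$ with a non-zero
eigenvalue is the unit vector $MS^Tu/\norm{MS^Tu}$.

\subsection{Concentration and Factorization}

\begin{lemma}\textbf{(based on Theorem 7.7.1 in \cite{Tropp})}\label{lem:bern}
Let $v>0$ and let $H$ be a random symmetric matrix such that
\[
\norm{H}\le v/\theta,\qquad \norm{\E H^2}\le v^2,\qquad \E\norm{H}_F^2\le sv^2 .
\]
With probability at least $1-s^{-5}$, the average of $m\in\{s/2,s\}$ independent
copies of $H$ differs from $\E H$ by at most $30v\theta$ in norm.
\end{lemma}

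\begin{proof}
The quoted Bernstein inequality concerns independent centered symmetric matrices
$G_a$ with $\norm{G_a}\le R$ and $\sum_a\E G_a^2\preceq\Sigma$. For
$t\ge\norm{\Sigma}^{1/2}+R/3$ it gives
\[
\Pr\Big(\Big\lVert\sum_aG_a\Big\rVert\ge t\Big)\le
8\,\frac{\tr\Sigma}{\norm{\Sigma}}\exp\Big(-\frac{t^2/2}{\norm{\Sigma}+Rt/3}\Big).
\]
Take $R=2v/\theta$, $\Sigma=m(\E H^2+v^2e_1e_1^T)$ and $t=30mv\theta$. Then
$mv^2\le\norm{\Sigma}\le2mv^2$ and $m\theta^2\ge\frac12\ln s$, so the right side is
at most $8(s+1)s^{-10}$.
\end{proof}

Since $\theta^{-2}\le s$, the first and third assumptions both follow from
$\norm{H}_F\le v/\theta$.

\begin{lemma}\textbf{(decoupling, \cite{PM})}\label{lem:dec}
Let $i_1',\dots,i_s'$ be an independent copy of $i_1,\dots,i_s$. For any
matrix-valued functions $g_{ab}$ and any $t>0$,
\[
\Pr\Big(\Big\lVert\sum_{a\ne b}g_{ab}(i_a,i_b)\Big\rVert\ge t\Big)\le
C\Pr\Big(C\Big\lVert\sum_{a\ne b}g_{ab}(i_a,i_b')\Big\rVert\ge t\Big).
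\]
\end{lemma}

\begin{lemma}\textbf{(spectral factorization, Chapter 12 in \cite{GLR})}\label{lem:fact}
Let $Q(t)=\eta^2t^2I+tQ_1+Q_0$, where $\eta>0$ and $Q_0,Q_1$ are Hermitian. If
$Q(t)\succeq0$ for all real $t$, then there is a complex square matrix $F$ such that
$Q(t)=(F+t\eta I)^*(F+t\eta I)$ for all real $t$.
\end{lemma}

\section{Isometric Nystr\"{o}m Extension}\label{sec:ext}

We look for an isometry $Z$ that maps the sample to the sampled columns and rows,
that is, $ZY\approx X$. This is possible only if $Xv$ and $Yv$ have nearly the same
length for all $v$. Lemma \ref{lem:fact} provides the converse.

\begin{lemma}\label{lem:align}
Let $X\in\R^{n\times2s}$ and $Y\in\R^{s\times2s}$ be any matrices, with $n\ge s$.
Assume that $\eta>0$ and
\begin{equation}\label{eq:len}
\big\lvert\norm{Xv}-\norm{Yv}\big\rvert\le\eta\norm{v}
\qquad\text{for all }v\in\R^{2s}.
\end{equation}
Then there is a real matrix $W$ with $\norm{W}\le1/\eta$ such that $Z_0=XW$
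satisfies
\begin{equation}\label{eq:Z0}
\norm{Z_0}\le1,\qquad\norm{X-Z_0Y}\le2\eta,\qquad\norm{Y-Z_0^TX}\le2\eta .
\end{equation}
The isometry $Z$ in a polar decomposition of $Z_0$ satisfies
$\norm{X-ZY}\le6\eta$.
\end{lemma}

\begin{proof}
Append the rows of $\eta I$ to $X$ and to $Y$, and call the results $X'$ and $Y'$.
Define
\begin{equation}\label{eq:Q}
Q(t)=(1-t)Y'^TY'+tX'^TX'-\eta^2t(1-t)I .
\end{equation}
For a real unit vector $v$, the numbers $\norm{X'v}$ and $\norm{Y'v}$ are at least
$\eta$ and differ by at most $\eta$. Hence there are $a,b\in\R^2$ with
$\norm{a}=\norm{Y'v}$, $\norm{b}=\norm{X'v}$ and $\norm{a-b}=\eta$. Then
$v^TQ(t)v=\norm{(1-t)a+tb}^2\ge0$ for all real $t$.

Let $F$ be given by Lemma \ref{lem:fact}. By setting $t=0$ and $t=1$, we see that
$F$ and $F+\eta I$ have inverses of norm at most $1/\eta$, and that $U_Y=Y'F^{-1}$
and $U_X=X'(F+\eta I)^{-1}$ are isometries. They satisfy
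\[
U_XU_Y^*Y'=X'-\eta U_X,\qquad U_YU_X^*X'=Y'+\eta U_Y .
\]
The top left $n\times s$ block of the contraction $U_XU_Y^*$ is $XW_1$, where
$W_1=(F+\eta I)^{-1}(YF^{-1})^*$ has norm at most $1/\eta$. The top blocks of the
two identities give Eq.~\eqref{eq:Z0} for $XW_1$, with the adjoint in place of the
transpose. Taking real parts does not increase norms, so we can take
$W=\operatorname{Re}W_1$.

Finally, write $Z_0=ZG$ with $G=(Z_0^TZ_0)^{1/2}$. Since $I-G=(I+G)^{-1}(I-G^2)$,
\[
\norm{(Z-Z_0)Y}\le\norm{(I-Z_0^TZ_0)Y}
\le\norm{Y-Z_0^TX}+\norm{X-Z_0Y}\le4\eta .\qedhere
\]
\end{proof}

We now state a deterministic condition on $S$ under which this construction
recovers all of $M$, including the entries that were never read.

\begin{definition}\textbf{Faithful Sample.}\label{def:faith}
The matrix $S$ is $\delta$-faithful for $M$ if there is an orthogonal projection
$P$ such that
\begin{enumerate}
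\item $\big\lvert\norm{Sx}-\norm{x}\big\rvert\le\delta\norm{u}$ whenever
$x=\begin{bmatrix}M&M^T\end{bmatrix}u$ with $u\in\R^{2n}$;
\item $\frac12\norm{x}\le\norm{Sx}\le\frac32\norm{x}$ for all $x$ in the range of
$P$;
\item $\norm{E}$, $\norm{SE}$, $\norm{ES^T}$ and $\norm{SES^T}$ are at most
$\delta$, both for $E=M(I-P)$ and for $E=M^T(I-P)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:det}
Assume that $S$ is $\delta$-faithful for $M$. Then the matrices $X$ and $Y$ of
Eq.~\eqref{eq:XY} satisfy Eq.~\eqref{eq:len} with $\eta=5\delta$. Moreover, every
$Z\in\R^{n\times s}$ with $\norm{Z}\le2$ satisfies
\begin{equation}\label{eq:det}
\norm{M-ZA_MZ^T}\le4\norm{X-ZY}+9\delta .
\end{equation}
In particular, the isometry of Lemma \ref{lem:align} has
$\norm{M-ZA_MZ^T}\le129\delta$.
\end{lemma}

\begin{proof}
Denote $E=M(I-P)$ and $E'=M^T(I-P)$. For a unit vector $v=(v_1,v_2)$ we have
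\[
Xv=\begin{bmatrix}M&M^T\end{bmatrix}u+e,\qquad u=(PS^Tv_1,PS^Tv_2),\qquad
e=ES^Tv_1+E'S^Tv_2 .
\]
Here $\norm{u}\le\frac32$, and both $\norm{e}$ and $\norm{Se}$ are at most
$\sqrt2\,\delta$. Since $Yv=SXv$, the lengths of $Xv$ and $Yv$ differ by at most
$(\frac32+2\sqrt2)\delta\le5\delta$.

Let $J=I-ZS$ and $\rho=\norm{X-ZY}=\norm{JX}$. Condition 3 gives
$\norm{JE}\le3\delta$ and $\norm{JES^T}\le3\delta$. Therefore
$\norm{JMPS^T}\le\rho+3\delta$. By condition 2, the pseudo-inverse of $PS^T$ has
norm at most $2$ and $PS^T(PS^T)^+=P$. It follows that
\[
\norm{M-ZSM}\le\norm{JMP}+\norm{JE}\le2\rho+9\delta .
\]
The transpose of the second block of $X-ZY$ is $SM-A_MZ^T$. Hence
$\norm{ZSM-ZA_MZ^T}\le2\rho$, and Eq.~\eqref{eq:det} follows.
\end{proof}

\section{Decomposition of General Matrices}\label{sec:decomp}

Let $Z$ be an isometry, $\hat M=ZA_MZ^T$ and $\varepsilon=\lVert M-\hat M\rVert$.
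Completing $Z$ to an orthogonal matrix shows that $\hat M$ is orthogonally similar
to $A_M\oplus0$. Every decomposition of the sample therefore extends by
multiplication with $Z$, and no further orthogonalization is needed.

\subsection{Construction of EVD for $\hat M$}

If $A_M=U\Lambda U^{-1}$, set $U_o=ZU$ and $V_o=U^{-1}Z^T$. Then $V_oU_o=I$ and
$U_o\Lambda V_o=\hat M$. A Schur form of $A_M$ extends in the same way, so $A_M$
need not be diagonalizable. If $A_Mu=\lambda u$ and $\norm{u}=1$, then $x=Zu$ is a
unit vector and
\begin{equation}\label{eq:res}
\norm{Mx-\lambda x}\le\varepsilon .
\end{equation}
All these pairs are exact for the single matrix $\hat M$. The sample also determines
the pseudospectra of $M$, because
\[
\abs{\sigma_j(M-zI)-\sigma_j\big((A_M\oplus0)-zI\big)}\le\varepsilon
\qquad\text{for all }z\in\mathbb{C}\text{ and all }j .
\]
When $M$ is symmetric, the ordered eigenvalues of $M$ and $A_M\oplus0$ differ by at
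most $\varepsilon$. In general $\varepsilon$ is a backward error, and the forward
error of an eigenvalue depends on its conditioning.

\subsection{Construction of SVD for $\hat M$}

If $A_M=U_1\Sigma U_2^T$ is an SVD, then $(ZU_1)\Sigma(ZU_2)^T$ is a thin SVD of
$\hat M$. Its singular values, padded with zeros, are within $\varepsilon$ of those
of $M$.

\section{Choice of Sub-Sample}\label{sec:choice}

\subsection{Related Work on Sub-Sample Selection}

Sampling by squared row norms goes back to \cite{FKV}. Rudelson and Vershynin
\cite{RV} showed that projecting onto the sampled rows gives a spectral error of
order $\theta\norm{M}_F$. A truncated Nystr\"{o}m approximation with a similar error
is analyzed for symmetric matrices in \cite{BMR}. When rows and columns are selected
separately, with access to all of $M$, the cross approximation used in \cite{NAS}
can come within a factor $s+1$ of the best rank-$s$ Frobenius error (see
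\cite{CK}). As a low-rank approximation, this can be much more accurate than
Eq.~\eqref{eq:main}. However, the spectrum of each of these approximations depends
on entries outside the sample. In Eq.~\eqref{eq:main} it is the spectrum of $A_M$.

Our analysis borrows several ideas. The separation of large and small singular
values appears in \cite{NAS,BDDMR}, and the removal of outlying entries in
\cite{BDDMR}. Swartworth and Woodruff \cite{SW} observed that the sample should
preserve lengths with a different relative accuracy at each scale, and Lemma
\ref{lem:lengths} is a form of their condition. Lemma \ref{lem:small} is a
dimension-free form of the decoupling estimate for random sub-matrices in \cite{RV}.
Our weights are the regression weights of survey sampling (\cite{DS}), computed with
the familiar device of splitting the sample. Related randomized quadrature rules are
studied in \cite{MN}.

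\subsection{Preliminaries}

Let $M=B+T$, where $B$ has rank at most $k$. The choice $B=0$ is allowed. Let $V$ be
the sum of the column spaces of $B$ and $B^T$, and let $P_V$ be the orthogonal
projection onto $V$. Let $\mathcal F\subseteq\R^n$ be the span of the entrywise
products of pairs of vectors in $V$. Its dimension $d$ is at most
$k(2k+1)\le3k^2$. Let $f_1,\dots,f_n\in\R^d$ be the rows of a matrix whose columns
form a basis of $\mathcal F$, and define
\[
\Gamma(p)=\sum_jf_jf_j^T/p_j,\qquad\phi_i=\Gamma(p)^{-1/2}f_i/p_i .
\]
Then $\sum_ip_i\phi_i\phi_i^T=I$, and every vector in $\mathcal F$ has the form
$(p_i\phi_i^Tz)_{i=1}^n$ for some $z\in\R^d$.

\begin{definition}\textbf{Admissible Distribution.}\label{def:adm}
Let $L>0$. The distribution $p$ is $L$-admissible for $M=B+T$ if, for all $i$ and
$j$,
\begin{enumerate}
\item $\norm{Te_i}\le L\sqrt{p_i}$ and $\norm{T^Te_i}\le L\sqrt{p_i}$;

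(Long rows and columns of $T$ are likely to be drawn. This implies
$\norm{T}_F\le L$.)
\item $\abs{T_{ij}}\le L\sqrt{p_ip_j}/\theta$;

(Clipping will enforce this condition when it fails.)
\item $\max\{\norm{T},L\theta\}\norm{P_Ve_i}\le L\sqrt{p_i}$;

(This controls the interaction between $B$ and $T$.)
\item $\norm{\phi_i}\le1/(120\theta)$.

(This keeps the weights positive. Conditions 3 and 4 are void when $B=0$.)
\end{enumerate}
\end{definition}

\subsection{Description of the Weights and Rationale}

The norm of $B$ may be arbitrarily large compared with $L$. To remove it from the
error, we make $S$ preserve lengths on $V$ exactly. Split $\{1,\dots,s\}$ into two
halves $J_1$ and $J_2$ of size $m=s/2$. For $\nu=1,2$, let
\[
\Gamma_\nu=\frac1m\sum_{a\in J_\nu}\phi_{i_a}\phi_{i_a}^T,\qquad
\xi_\nu=\frac1m\sum_{a\in J_\nu}\phi_{i_a}-\sum_ip_i\phi_i .
\]
Each half corrects the quadrature error of the other half:
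\begin{equation}\label{eq:w}
w_b=1-\phi_{i_b}^T\Gamma_\nu^{-1}\xi_{3-\nu},\qquad b\in J_\nu .
\end{equation}
When $B=0$, all the weights equal $1$. The next lemma shows that this correction
costs only a constant factor in Lemma \ref{lem:bern}.

\begin{lemma}\label{lem:weights}
Assume condition 4 of Definition \ref{def:adm}.
\begin{enumerate}
\item With probability at least $1-2s^{-4}$, the weights are defined, they lie in
$[\frac12,\frac32]$, and $\norm{Sx}=\norm{x}$ for all $x\in V$.
\item Let $H_1,\dots,H_n$ be fixed symmetric matrices with
$\norm{H_i}_F\le v/\theta$ and $\norm{\sum_ip_iH_i^2}\le v^2$. With probability at
least $1-7s^{-5}$,
\[
\Big\lVert\frac1s\sum_aw_aH_{i_a}-\sum_ip_iH_i\Big\rVert\le Cv\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:bern} to $\phi_i\phi_i^T$ with the parameter $1/(120\theta)$.
It gives $\Gamma_\nu\succeq I/2$, except with probability $s^{-5}$ for each $\nu$.
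By Eq.~\eqref{eq:w},
\[
\frac1s\sum_aw_a\phi_{i_a}
=\sum_ip_i\phi_i+\frac{\xi_1+\xi_2}2-\frac{\xi_2+\xi_1}2=\sum_ip_i\phi_i .
\]
For $x\in V$ we can write $x_i^2=p_i\phi_i^Tz$. The inner product of this identity
with $z$ gives $\norm{Sx}^2=\norm{x}^2$.

Condition on the draws in $J_2$, with $\Gamma_2\succeq I/2$. For $b\in J_2$, the
number $1-w_b$ is the centered average over $J_1$ of the function
$i\mapsto\phi_{i_b}^T\Gamma_2^{-1}\phi_i$. This function is bounded by
$2(120\theta)^{-2}$, and its second moment is
$\norm{\Gamma_2^{-1}\phi_{i_b}}^2\le(60\theta)^{-2}$. Lemma \ref{lem:bern} gives
$\abs{1-w_b}\le\frac12$, except with probability $s^{-5}$. The two halves play
symmetric roles, so the first claim follows.

For the second claim, Lemma \ref{lem:bern} handles the unweighted average. By
symmetry, it remains to bound $\frac1m\sum_{b\in J_2}(1-w_b)H_{i_b}$. Stack the
matrices $H_{i_b}/\sqrt m$, $b\in J_2$, into a block column $\mathbf H$. Lemma
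\ref{lem:bern}, applied to $H_i^2$ with the parameter $v^2/\theta$, gives
$\norm{\mathbf H}^2\le31v^2$, except with probability $s^{-5}$. Also
$\norm{\mathbf H}_F^2\le sv^2$. Condition on $J_2$ again. Let $\Phi$ be the
$m\times d$ matrix with rows $\phi_{i_b}^T/\sqrt m$, and let
$\alpha_i=\Phi\Gamma_2^{-1}\phi_i$. Since $\Phi^T\Phi=\Gamma_2$,
\[
\norm{\alpha_i}^2=\phi_i^T\Gamma_2^{-1}\phi_i\le\theta^{-2},\qquad
\sum_ip_i\alpha_i\alpha_i^T=\Phi\Gamma_2^{-2}\Phi^T\preceq2I .
\]
The sum to be bounded is the centered average over $J_1$ of the symmetric matrices
$\tilde H_i=(\alpha_i^T\otimes I)\mathbf H$. They satisfy
$\lVert\tilde H_i\rVert\le\norm{\mathbf H}/\theta$ and
$\sum_ip_i\tilde H_i^2\preceq2\mathbf H^T\mathbf H$. Hence Lemma \ref{lem:bern}
applies to them with the parameter $8v$.
\end{proof}

\subsection{Analysis of Nystr\"{o}m Error}

Two estimates are needed to verify Definition \ref{def:faith}. The first shows that
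$S$ changes lengths by an additive error that is the same at all scales.

\begin{lemma}\label{lem:lengths}
Let $p$ be $L$-admissible and let $N=\begin{bmatrix}T&T^T\end{bmatrix}$. There is an
absolute constant $C_1\ge1$ such that, with probability at least $1-Cs^{-4}$,
\[
\big\lvert\norm{Sx}-\norm{x}\big\rvert\le C_1L\theta\norm{u}
\qquad\text{for all }u\in\R^{2n}\text{ and all }x\in V+Nu .
\]
\end{lemma}

\begin{proof}
Denote $\Delta=S^TS-I$ and $K=(I-P_V)N$. We have
$\norm{K}\le\norm{N}\le\sqrt2\norm{T}\le\sqrt2L$. Conditions 1 and 3 of Definition
\ref{def:adm} give
\begin{equation}\label{eq:rowsK}
\norm{K^Te_i}\le\norm{N^Te_i}+\norm{N}\norm{P_Ve_i}\le3L\sqrt{p_i}.
\end{equation}
By the first part of Lemma \ref{lem:weights}, $P_V\Delta P_V=0$. We use the second
part in two ways.

First, let $H_i=\left[\begin{smallmatrix}0&G_i\\G_i^T&0\end{smallmatrix}\right]$,
where $G_i=P_Ve_ie_i^TK/p_i$. Condition 3 and Eq.~\eqref{eq:rowsK} give
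$\norm{H_i}_F\le5L/\theta$ and
\[
\sum_ip_iG_iG_i^T\preceq9L^2P_V,\qquad
\sum_ip_iG_i^TG_i\preceq\Big(\max_i\frac{\norm{P_Ve_i}^2}{p_i}\Big)K^TK
\preceq2L^2I .
\]
Therefore
\begin{equation}\label{eq:cross}
\norm{P_V\Delta K}\le CL\theta .
\end{equation}

Second, consider the numbers $t=2^jL\theta\le4L$ with $j=0,1,\dots$. There are fewer
than $s$ of them. Let $R_t=K(K^TK+t^2I)^{-1/2}$ and $H_i=R_t^Te_ie_i^TR_t/p_i$. Then
$\norm{R_t}\le1$ and $\norm{H_i}_F\le9L^2/t^2\le9L/(t\theta)$. Also
$\sum_ip_iH_i^2\preceq(9L^2/t^2)I$. By taking $v=9L/t$ we obtain, for all these $t$,
\begin{equation}\label{eq:scale}
\norm{R_t^T\Delta R_t}\le CL\theta/t .
\end{equation}

The claim for $u=0$ is already proved, so by homogeneity let $\norm{u}=1$. Write
$x=y+Ku$ with $y\in V$. The two terms are orthogonal. Choose one of the numbers $t$
between $\max\{\norm{Ku},L\theta\}$ and twice this value. Then $Ku=R_tu_t$, where
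$u_t=(K^TK+t^2I)^{1/2}u$ has $\norm{u_t}^2\le2t^2$. By Eqs.~\eqref{eq:cross} and
\eqref{eq:scale},
\[
\abs{\norm{Sx}^2-\norm{x}^2}\le2\abs{y^T\Delta Ku}+\abs{u_t^TR_t^T\Delta R_tu_t}
\le CL\theta\max\{\norm{x},L\theta\}.
\]
If $\norm{x}\ge L\theta$, divide by $\norm{Sx}+\norm{x}$. Otherwise use
$\abs{a-b}^2\le\abs{a^2-b^2}$ for $a,b\ge0$.
\end{proof}

The second estimate shows that sampling does not amplify a matrix of small norm.

\begin{lemma}\label{lem:small}
Let $E$ be a fixed matrix that satisfies conditions 1 and 2 of Definition
\ref{def:adm} in place of $T$, and let $\norm{E}\le L\theta$. With probability at
least $1-Cs^{-4}$, the norms of $S_0E$, $ES_0^T$ and $S_0ES_0^T$ are at most
$CL\theta$.
\end{lemma}

\begin{proof}
Let $G$ be any fixed matrix with $\norm{G}\le L\theta$ and
$\norm{G^Te_i}\le L\sqrt{p_i}$ for all $i$. Lemma \ref{lem:bern}, applied to
$G^Te_ie_i^TG/p_i$ with $v=L^2\theta$, gives
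\begin{equation}\label{eq:oneside}
\norm{S_0G}^2\le31L^2\theta^2
\end{equation}
except with probability $s^{-5}$. This bounds $S_0E$ and $ES_0^T$.

Let $\kappa(i,j)=E_{ij}/\sqrt{p_ip_j}$, and let $S_0'$ be an independent copy of
$S_0$. The entries of $S_0ES_0^T$ and $S_0ES_0'^T$ are $\kappa(i_a,i_b)/s$ and
$\kappa(i_a,i_b')/s$. The diagonal parts of both matrices have norm at most
$L/(\theta s)\le L\theta$. By Lemma \ref{lem:dec}, it suffices to bound
$S_0ES_0'^T$.

Put $G=ES_0'^T$. Then $\norm{G}\le6L\theta$, except with probability $s^{-5}$. For
each $i$, the number $\norm{G^Te_i}^2/p_i$ is the average of the independent
variables $\kappa(i,i_b')^2$. They are bounded by $L^2/\theta^2$ and have mean at
most $L^2$. Call $i$ bad if this average exceeds $31L^2$. By Lemma \ref{lem:bern}
with $v=L^2/\theta$, each $i$ is bad with probability at most $s^{-5}$. Thus $S_0$
draws a bad index with probability at most $s^{-4}$. If it draws none, we may replace
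the bad rows of $G$ by zeros without changing $S_0G$. This replacement does not
increase $\norm{G}$. We finish by conditioning on $S_0'$ and applying
Eq.~\eqref{eq:oneside} to the modified matrix, with $6L$ in place of $L$.
\end{proof}

We can now bound the error of the extension.

\begin{theorem}\label{th:main}
Let $p$ be $L$-admissible for $M=B+T$, and let the weights be given by
Eq.~\eqref{eq:w}. There is an absolute constant $C_0\ge1$ such that, with probability
at least $1-s^{-2}$, the matrix $S$ is $C_0L\theta$-faithful for $M$. In this case,
Lemma \ref{lem:align} with $\eta=5C_0L\theta$ yields an isometry $Z$ such that
\[
\norm{M-ZA_MZ^T}\le CL\sqrt{\ln s/s}.
\]
\end{theorem}

\begin{proof}
We keep the notation of Lemma \ref{lem:lengths}. Let $\tau=2C_1L\theta$. Let $P_1$
project onto the left singular vectors of $K$ whose singular values exceed $\tau$,
and let $P=P_V+P_1$. This is an orthogonal projection that does not depend on the
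sample. We check the three conditions of Definition \ref{def:faith}.

The vector $\begin{bmatrix}M&M^T\end{bmatrix}u$ belongs to $V+Nu$, so Lemma
\ref{lem:lengths} gives the first condition. A vector $x$ in the range of $P$ belongs
to $V+Ku=V+Nu$ for some $u$ with $\norm{u}\le\norm{x}/\tau$. So Lemma
\ref{lem:lengths} also gives the second condition.

Let $E=M(I-P)=T(I-P)$. Its rows are no longer than those of $T$. The matrix $E^T$ is
a block of $(I-P)N=(I-P_1)K$. The latter has norm at most $\tau$. It equals $K$
multiplied on the right by an orthogonal projection, so its rows satisfy the bound in
Eq.~\eqref{eq:rowsK}. Furthermore,
\[
\norm{Pe_j}\le\norm{P_Ve_j}+\norm{K^Te_j}/\tau\le3\sqrt{p_j}/\theta ,
\]
and therefore
$\abs{E_{ij}}\le\abs{T_{ij}}+\norm{T^Te_i}\norm{Pe_j}\le4L\sqrt{p_ip_j}/\theta$.
Thus Lemma \ref{lem:small} applies to $E$ with $4C_1L$ in place of $L$. The same
holds for $M^T(I-P)$. Since $S=\operatorname{diag}(\sqrt{w_a})S_0$ and
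$w_a\le\frac32$, the third condition follows.

The total probability of failure is at most $Cs^{-4}\le s^{-2}$. The error bound
follows from Lemma \ref{lem:det}.
\end{proof}

\begin{corollary}\label{cor:unif}
Let $\abs{M_{ij}}\le1$ for all $i,j$. Draw $s$ indices uniformly and let
$A_M=\frac ns[M_{i_ai_b}]$. With probability at least $1-s^{-2}$, we have
$\norm{M-ZA_MZ^T}\le Cn\sqrt{\ln s/s}$.
\end{corollary}

\begin{proof}
The uniform distribution is $n$-admissible with $B=0$.
\end{proof}

For an arbitrary matrix, condition 2 of Definition \ref{def:adm} may fail. Let $T'$
be obtained from $T$ by setting to zero the entries that violate it.
\emph{Clipping} means applying the method to $B+T'$ in place of $M$. Only the entries
that are read need to be tested.

\begin{lemma}\label{lem:clip}
If condition 1 of Definition \ref{def:adm} holds, then $\norm{T-T'}\le L\theta$.
\end{lemma}

\begin{proof}
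A removed entry satisfies $\abs{T_{ij}}\sqrt{p_j}\le\theta T_{ij}^2/(L\sqrt{p_i})$.
Hence $\sum_j\abs{(T-T')_{ij}}\sqrt{p_j}\le L\theta\sqrt{p_i}$. The same holds for
the transpose, and the Schur test gives the claim.
\end{proof}

\begin{corollary}\label{cor:norm}
Let $M\ne0$ be arbitrary. Draw $s$ indices with probabilities proportional to
$\norm{Me_i}^2+\norm{M^Te_i}^2$, use unit weights, and clip with $B=0$ and
$L=\sqrt2\norm{M}_F$. With probability at least $1-s^{-2}$, we have
$\norm{M-ZA_MZ^T}\le C\norm{M}_F\sqrt{\ln s/s}$.
\end{corollary}

\begin{proof}
An index of probability zero has a zero row and a zero column, and it can be omitted
from all the sums above. The distribution is $L$-admissible for the clipped matrix.
Combine Theorem \ref{th:main} with Lemma \ref{lem:clip}.
\end{proof}

\section{Sample Selection Algorithm}\label{sec:algo}

It remains to find an admissible distribution when $B\ne0$. Condition 4 is implicit,
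since $\phi_i$ depends on $p$. We meet it with a variant of the iteration of Cohen
and Peng \cite{CP} for Lewis weights.

\begin{lemma}\label{lem:lewis}
For every positive probability vector $p^0$ there is a probability vector
$p\ge p^0/2$ such that $\norm{\phi_i}^2\le2d$ for all $i$.
\end{lemma}

\begin{proof}
If $d=0$, take $p=p^0$. Otherwise define a map on positive vectors by
\[
\Psi(q)_i=\max\Big\{p_i^0,\ \big(f_i^T\Gamma(q)^{-1}f_i/d\big)^{1/2}\Big\}.
\]
If $e^{-t}q\le q'\le e^tq$, then $e^{-t/2}\Psi(q)\le\Psi(q')\le e^{t/2}\Psi(q)$.
Thus $\Psi$ is a contraction for the complete metric $\max_i\abs{\ln(q_i/q_i')}$, and
it has a fixed point $q$. Each $q_i$ equals either $p_i^0$ or
$f_i^T\Gamma(q)^{-1}f_i/(dq_i)$. Both of these families sum to $1$, so
$\sigma=\sum_iq_i\le2$. For $p=q/\sigma$ we get $p\ge p^0/2$ and
$\norm{\phi_i}^2=\sigma f_i^T\Gamma(q)^{-1}f_i/q_i^2\le2d$.
\end{proof}

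Algorithm 1 receives a matrix $M$, a low-rank approximation $B$, the sample size $s$
and a parameter $L>0$.

\begin{algorithm}[H]
\caption{$(M,B,s,L)$}
\begin{enumerate}
\item Let $T=M-B$. Let $p^0$ be the average of the four distributions that are
proportional to
\[
1,\qquad\norm{Te_i}^2+\norm{T^Te_i}^2,\qquad\norm{P_Ve_i}^2,\qquad
\nu_i=\big((TT^T)^{1/2}+(T^TT)^{1/2}\big)_{ii}.
\]
A family that vanishes identically is replaced by the first one.
\item Compute $p$ from $p^0$ by Lemma \ref{lem:lewis}.
\item Draw $i_1,\dots,i_s$ from $p$ and compute the weights by Eq.~\eqref{eq:w}.
\item Read and clip the sampled rows and columns. Form $A_M$, $X$ and $Y$ by
Eq.~\eqref{eq:XY}.
\item Compute $Z$ by Lemma \ref{lem:align} with $\eta=5C_0L\theta$. Return $A_M$ and
$Z$. Report failure if a weight is undefined or negative, or if the factorization does
not exist.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:algo}
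Let $B$ have rank at most $k\le1/(300\theta)$, and let
$L\ge8(\norm{T}_F+\sqrt k\norm{T})$. With probability at least $1-s^{-2}$,
Algorithm 1 succeeds and $\norm{M-ZA_MZ^T}\le CL\theta$. If also
$L\ge16\theta\norm{T}_*$, then no entry is clipped.
\end{theorem}

\begin{proof}
The vector $p$ is at least one eighth of each of the four distributions. Since
$\dim V\le2k$ and $\sum_i\nu_i=2\norm{T}_*$, we have
\[
\norm{Te_i}^2+\norm{T^Te_i}^2\le16\norm{T}_F^2\,p_i,\qquad
\norm{P_Ve_i}^2\le16k\,p_i,\qquad\nu_i\le16\norm{T}_*\,p_i .
\]
We check that $p$ is $L$-admissible for $B+T'$. Condition 1 holds for $T$, and hence
for $T'$. Condition 2 holds by construction. By Lemma \ref{lem:clip},
\[
\max\{\norm{T'},L\theta\}\norm{P_Ve_i}\le4\sqrt k\,(\norm{T}+L\theta)\sqrt{p_i}
\le L\sqrt{p_i},
\]
which is condition 3. Condition 4 follows from $2d\le6k^2\le(120\theta)^{-2}$.
Theorem \ref{th:main} and Lemma \ref{lem:clip} now give the error bound. Finally, the
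Cauchy--Schwarz inequality applied to the SVD of $T$ gives
$\abs{T_{ij}}\le\sqrt{\nu_i\nu_j}\le16\norm{T}_*\sqrt{p_ip_j}$, which proves the last
claim.
\end{proof}

Equation \eqref{eq:main} is the first bound in the next corollary.

\begin{corollary}\label{cor:tail}
Let $M\in\R^{n\times n}$ and $0\le k\le1/(600\theta)$. Choose the sample and the
weights by Algorithm 1 with $B=M_{2k}$. Each of the following bounds holds, for an
isometry $Z$, with probability at least $1-s^{-2}$:
\begin{align*}
\norm{M-ZA_MZ^T}&\le C\theta\norm{M-M_k}_F&&\text{with clipping,}\\
\norm{M-ZA_MZ^T}&\le C\theta\norm{M-M_k}_F+C\theta^2\norm{M-M_k}_*
&&\text{without clipping.}
\end{align*}
\end{corollary}

\begin{proof}
Both $\norm{T}_F$ and $\sqrt k\norm{T}=\sqrt k\,\sigma_{2k+1}(M)$ are at most
$\norm{M-M_k}_F$. Apply Theorem \ref{th:algo} with $2k$ in place of $k$ and
$L=20\norm{M-M_k}_F$. For the second bound, add $16\theta\norm{M-M_k}_*$ to $L$. In
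the degenerate case $M=M_k$, the matrix $S$ preserves lengths on $V$. So there is an
isometry $Z$ with $ZSx=x$ on $V$, and it gives $ZA_MZ^T=M$.
\end{proof}

\subsection{Algorithm Complexity Analysis}

We count a dense eigenvalue problem of order $O(s)$ as $O(s^3)$ operations. The Gram
matrix $X^TX$ and the polar decomposition of $XW$ take $O(s^2n)$ operations. To
factor Eq.~\eqref{eq:Q}, write $F=F_1+\mathrm iF_2$ with Hermitian $F_1$ and $F_2$.
Then $F_1=(X^TX-Y^TY-\eta^2I)/(2\eta)$, and $F_2$ solves the algebraic Riccati
equation
\[
F_2^2+\mathrm i(F_1F_2-F_2F_1)+F_1^2=Y^TY+\eta^2I .
\]
This is an eigenvalue problem of order $4s$. Hence the extension costs $O(s^2n)$
operations, like the EVD in \cite{NAS}. In Corollaries \ref{cor:unif} and
\ref{cor:norm} this is the whole cost, given the sampling probabilities, and only
$2sn$ entries are read.

When $B\ne0$, step 1 uses all of $M$. The numbers $\nu_i$ require an SVD of $T$, but
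they serve only to rule out clipping and can otherwise be replaced by $1$. One
application of $\Psi$ costs $O(nd^2)\le O(s^2n)$ operations. Since $p_i^0\ge1/(4n)$,
we reach the fixed point within a factor $1.01$ after $O(\ln\ln n)$ applications.
This inaccuracy affects only the constants.

\subsection{Relation to Out-of-Sample Extension}

The classical extension computes the $i^{th}$ coordinate of a vector from the entries
that join $i$ to the sample. Our construction can be given the same property. The only
global quantity in $W$ is $X^TX$, and it can be estimated. We do not optimize the
cost of this estimate.

\begin{theorem}\label{th:local}
Let $p$ be $L$-admissible with $B=0$. By using $s^{O(1)}$ draws from $p$, entries of
$M$ and operations, one can compute $W\in\R^{2s\times s}$ such that the following holds
with probability at least $1-2/s$. For every eigenpair $A_Mu=\lambda u$ with
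$\norm{u}=1$ and $\lambda\ne0$, the vector $x=XWu$ satisfies
\[
\norm{Mx-\lambda x}\le CL\theta,\qquad\abs{\norm{x}^2-1}\le CL\theta/\abs{\lambda}.
\]
Given $Wu$, each coordinate of $x$ is computed from $2s$ entries of $M$.
\end{theorem}

\begin{proof}
Assume that $S$ is $\delta$-faithful with $\delta=C_0L\theta$. Then
$\norm{Y}\le\sqrt2\norm{A_M}\le CL$ by Theorem \ref{th:main}. Condition 2 of
Definition \ref{def:adm} gives $\norm{X^Te_i}^2\le2L^2p_i/\theta^2$. Draw $s_1=4s^7$
further indices from $p$, and let $\tilde X$ consist of the corresponding rows of
$X$, each divided by $\sqrt{s_1p_i}$. Then
$\E\lVert\tilde X^T\tilde X-X^TX\rVert_F^2\le4L^4/(\theta^4s_1)$. By Markov's
inequality, $\lVert\tilde X^T\tilde X-X^TX\rVert\le L^2\theta^4$ with probability at
least $1-1/s$. In this case the lengths of $\tilde Xv$ and $Xv$ differ by at most
$L\theta^2\norm{v}$.

Let $W$ be given by Lemma \ref{lem:align} for $\tilde X$, $Y$ and $\eta=6\delta$, and
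put $\tilde Z=XW$. From $\norm{W}\le1/\eta$ and Eq.~\eqref{eq:Z0} we obtain
$\lVert\tilde Z\rVert\le2$ and
\[
\lVert X-\tilde ZY\rVert\le2\eta+L\theta^2\norm{I-WY}\le CL\theta,\qquad
\lVert Y-\tilde Z^TX\rVert\le2\eta+L^2\theta^4/\eta\le CL\theta .
\]
Equation \eqref{eq:det} gives $\lVert M-\tilde ZA_M\tilde Z^T\rVert\le CL\theta$. The
symmetric matrix $D=I-\tilde Z^T\tilde Z$ satisfies $\norm{DY}\le CL\theta$, which
bounds both $DA_M$ and $A_MD$. The claims follow from the identities
$\tilde ZA_M\tilde Z^Tx=\lambda x-\tilde ZA_MDu$ and
$1-\norm{x}^2=u^*DA_Mu/\lambda$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Size of the Sample}

In this subsection, a \emph{weighted sample} is any matrix $SMS^T$, where
$S\in\R^{s\times n}$ has at most one non-zero entry in each row. The first example
below is a coupon collector example, similar to the one in \cite{MWW}. The second is
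the standard obstruction to sparsifying the complete graph (\cite{BSS}).

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item There is an orthogonal projection $M$ of rank $\lceil8\theta^{-2}\rceil$ with
the following property. If the indices are drawn independently from any
distribution, then with probability $1-o(1)$ as $s\to\infty$, all weights and all $Z$
give $\norm{M-ZA_MZ^T}\ge\theta\norm{M}_F/3$.
\item For every integer $r$ with $\sqrt{8s}\le r\le s$, there is an orthogonal
projection $M$ of rank $r$ such that every weighted sample $A_M$ and every isometry
$Z$ give $\norm{M-ZA_MZ^T}\ge\norm{M}_F/\sqrt{32s}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $M$ be block diagonal with $r=\lceil8\theta^{-2}\rceil$
blocks, each a projection of rank one. At least $r/2$ blocks have probability at most
$2/r$. Each of them is missed with probability at least $(1-2/r)^s\ge s^{-1/2}$.
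These events are pairwise negatively correlated. By Chebyshev's inequality, some block
is missed with probability at least $1-2\sqrt s/r$. Then $A_M$ has rank less than $r$,
so the error is at least $1=\norm{M}_F/\sqrt r$.

For the second part, let $G$ have the rows $(e_a-e_b)^T/\sqrt{r+1}$, where
$1\le a<b\le r+1$. Then $\Pi=G^TG$ is the projection onto the complement of the
constant vectors, and $M=GG^T$ is a projection of rank $r$. The matrix $A_M$ has the
same non-zero eigenvalues as $\mathcal L=G^TS^TSG$, which is the Laplacian of a graph
with at most $s$ edges and edge weights $\omega_e>0$. Let the error be $\varepsilon$.
We may assume $\varepsilon\le\frac12$. By Weyl's inequality, $\mathcal L$ has $r$
eigenvalues in $[1-\varepsilon,1+\varepsilon]$. Hence
$\norm{\mathcal L-\Pi}_F^2\le r\varepsilon^2$ and
$2\sum_e\omega_e=\tr\mathcal L\ge r/2$. Summing over the edges of the graph gives
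\[
\sum_e\Big(\omega_e-\frac1{r+1}\Big)\ge\frac r4-\frac s{r+1}\ge\frac r8 .
\]
Up to sign, each term occurs twice as an entry of $\mathcal L-\Pi$. The
Cauchy--Schwarz inequality gives $r\varepsilon^2\ge2(r/8)^2/s$.
\end{proof}

For a projection of rank $O(\theta^{-2})$, the two bounds in Corollary
\ref{cor:tail} have the same order. Thus the factor $\theta$ is optimal for
independent sampling, and no selection rule improves it by more than
$O(\sqrt{\ln s})$. The choice $r=\lceil\sqrt{8s}\rceil$ shows that weighted samples
admit no bound by a multiple of a norm of $M-M_k$ once $k\ge r$.

\begin{corollary}
Fix $a>1$. Let $e_s$ be the supremum, over all $n\ge s$ and all $M$ with
$\sigma_j(M)\le j^{-a}$, of the infimum of $\norm{M-ZA_MZ^T}$ over all weighted samples
and isometries. For large $s$,
\[
c_a\,s^{-(2a+1)/4}\le e_s\le C_a\,(s/\ln s)^{-(2a+1)/4}.
\]
\end{corollary}

\begin{proof}
For the upper bound, use the second bound of Corollary \ref{cor:tail} with
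$k=\lfloor1/(600\theta)\rfloor$. It is at most
$C_a(\theta k^{1/2-a}+\theta^2k^{1-a})$. For the lower bound, multiply the second
matrix of Theorem \ref{th:lower} by $r^{-a}$, with $r=\lceil\sqrt{8s}\rceil$.
\end{proof}

\subsection{The Classical Extension}

By Corollary \ref{cor:unif} and Eq.~\eqref{eq:res}, the isometric extension has
residuals $O(n\sqrt{\ln s/s})$ on matrices with bounded entries. We show that the
classical extension does not. The sample may consist of $s$ uniform draws.
Alternatively, as in \cite{BMR}, each index may be kept independently with probability
$s/n$. In both cases the rows of $S$ are $\sqrt{n/s}\,e_i^T$.

\begin{theorem}\label{th:classical}
For all large $s$, each of the following holds with probability at least $0.9$ for some
symmetric matrix $M$ with entries in $[-1,1]$.
\begin{enumerate}
\item $M$ has a simple eigenvalue $\mu n\ge cs^{-1/3}n$ such that every classical
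extension $x$ has $\norm{Mx-\mu nx}\ge cs^{-1/3}n$.
\item $A_M$ has a simple eigenvalue of size at least $c(s\ln s)^{-1/4}n$ whose
classical extension $x$ has $\norm{Mx-zx}\ge c(s\ln s)^{-1/4}n$ for every $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell$ be the smallest power of two that is at least $s^{2/3}$ in the first case,
and at least $\sqrt{s\ln s}$ in the second. Let $n\ge s^2$ be a multiple of $4\ell$.
Let $\chi\in\R^n$ equal $1$ on one half of the indices and $-1$ on the other. Divide
the first half into $\ell$ equal cells. Let $b_j$ equal $\sqrt{2\ell}$ on one half of
cell $j$, $-\sqrt{2\ell}$ on its other half, and zero elsewhere. Then
$U=n^{-1/2}[\mathbf 1,\chi,b_1,\dots,b_\ell]$ is an isometry. Let $H$ be the
Sylvester--Hadamard matrix of order $\ell$ divided by $\sqrt\ell$, so that $H=H^T$,
$H^2=I$ and $\tr H=0$. For a number $h\in(0,1]$ that is fixed below, define
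\[
\beta=\frac1{8\sqrt\ell},\qquad\mu=(1+h)\beta,\qquad
\Lambda=\operatorname{diag}\big(\tfrac12,\mu,\beta H\big),\qquad M=nU\Lambda U^T .
\]
The entries of $M$ are bounded by $\frac12+\mu+\frac14\le1$.

The Gram matrix of the sample has the form
\[
G=U^TS^TSU=\begin{bmatrix}\gamma_0&\gamma&g^T\\\gamma&\gamma_0&g^T\\g&g&D\end{bmatrix},
\]
where $D$ is diagonal. The variables $\gamma_0-1$ and $\gamma$ are centered, with
variance at most $1/s$. Each $D_{jj}$ is a binomial variable divided by its mean
$s/(2\ell)$. The vector $g$ is a sum of independent centered vectors $z_a$ with
$\sum_a\E\norm{z_a}^4\le4\ell^2/s^3$. Its covariance is $I/s$ or $(1-s/n)I/s$,
according to the sampling model. Hence $\E\norm{g}^2=(1-o(1))\ell/s$ and
$\E g^THg=0$, and both quadratic forms have variance at most
$2\ell/s^2+4\ell^2/s^3$. By the inequalities of Chebyshev and Chernoff, with
probability at least $0.9$,
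\[
\abs{\gamma}\le\frac{10}{\sqrt s},\qquad\norm{g}^2\ge\frac\ell{2s},\qquad
\abs{g^THg}\le\frac{\norm{g}^2}{10},\qquad\norm{G-I}\le C_2\theta\sqrt\ell ,
\]
where $C_2$ is an absolute constant. Take $h=1$ in the first case and
$h=100C_2\theta\sqrt\ell$ in the second. Then $\beta$ and $\ell/(sh)$ both have order
$s^{-1/3}$ in the first case, and order $(s\ln s)^{-1/4}$ in the second. For large $s$
we have $h\le1$, $\norm{G-I}\le h/100$ and $\abs{\gamma}\le\ell/(20sh)$.

If $A_Mu=n\lambda u$ with $\lambda\ne0$, then the classical extension of $u$ is
$x=Uy$, where $y$ is a unit multiple of $\Lambda U^TS^Tu$. It satisfies
\begin{equation}\label{eq:eig}
\Lambda Gy=\lambda y .
\end{equation}
The non-zero eigenvalues of $A_M/n$ are those of $G^{1/2}\Lambda G^{1/2}$. By
Ostrowski's theorem (Theorem 4.5.9 in \cite{HJ}), they are the eigenvalues of $\Lambda$
multiplied by factors in $[1-h/100,1+h/100]$. So the second largest one, $\lambda_2$,
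is simple, it is within $h\beta/50$ of $\mu$, and no other one is within $h\beta/2$ of
$\mu$.

Let $y=(y_1,y_2,y')$ belong to $\lambda_2$, and let $\rho=\lambda_2/\beta$. Then
$0.98h\le\rho-1\le1.02h$. The matrix $R=(\rho H-D)^{-1}$ has norm at most $1/(0.97h)$.
It differs from $(\rho H-I)^{-1}=(\rho H+I)/(\rho^2-1)$ by at most $1/(90h)$ in norm.
Therefore
\[
\psi=g^TRg\ge\frac{\norm{g}^2}{5h}\ge\frac\ell{10sh}.
\]
Since $\norm{g}\le h/100$, it follows that $\ell/(20sh)\le\gamma+\psi\le1/50$. The
last block and the first row of Eq.~\eqref{eq:eig} give
\[
y'=(y_1+y_2)Rg,\qquad(\gamma_0-2\lambda_2+\psi)\,y_1=-(\gamma+\psi)\,y_2 .
\]
The coefficient of $y_1$ lies in $[\frac12,2]$. Hence $\abs{y_1}\le\abs{y_2}/25$ and
$\norm{y'}\le\abs{y_2}/50$. So $\abs{y_2}\ge0.99$, and then
$\abs{y_1}\ge\ell/(50sh)$. Every number is at distance at least $\frac15$ from
$\frac12$ or from $\mu$. Thus, for every $z$,
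\begin{equation}\label{eq:bad}
\norm{Mx-zx}=n\norm{(\Lambda-z/n)y}\ge\frac{n\abs{y_1}}5\ge\frac{n\ell}{250sh}.
\end{equation}
This proves the second part.

For the first part, suppose that a classical extension $x=Uy$ has
$\norm{Mx-\mu nx}\le\beta n/4$. The other eigenvalues of $\Lambda$ are at distance at
least $\beta$ from $\mu$, so $\abs{y_2}\ge0.9$. The second row of Eq.~\eqref{eq:eig}
gives $\abs{\lambda-\mu}\le\mu/90<\beta/2$. Hence $\lambda=\lambda_2$ and
Eq.~\eqref{eq:bad} applies. So every residual is at least
$n\min\{\beta/4,\ell/(250s)\}$.
\end{proof}

The algorithm in \cite{BMR} returns the classical extensions for the eigenvalues of
magnitude at least $\epsilon n/2$. By the first part, it needs
$s=\Omega(\epsilon^{-3})$ to provide a vector with residual $\epsilon n$ for each
eigenvalue of $M$ above $\epsilon n$. This answers the question raised there. By the
second part, it needs $s=\Omega(\epsilon^{-4}/\ln(1/\epsilon))$ for all the returned
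vectors to have such residuals, which matches the upper bound of \cite{BMR} up to
logarithmic factors.

\section{Conclusion and Future Research}

We proved that a weighted principal sample represents a general square matrix up to
orthogonal similarity, and that the similarity can be computed from the sampled rows and
columns. The error is governed by the singular values beyond the first $\sqrt s$ or so,
and the bound is sharp up to logarithms. The gain over the classical method comes from
two changes. The isometric extension improves the worst-case residuals from about
$s^{-1/4}$ to about $s^{-1/2}$, and the weights remove the leading singular values from
the error.

Two questions remain open. The first is whether a dependent or deterministic choice of
the sample removes the logarithms from Eq.~\eqref{eq:main}, as the second part of
Theorem \ref{th:lower} would allow. The second is for which classes of matrices the
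distribution and the weights of Algorithm 1 can be found, for $k>0$, without reading all
the entries.

\end{document}
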